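# Top-Down Splitting of Epistemic Logic Programs: the Exact Cost of Knowledge Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-down epistemic splitting computes the world views of an Epistemic Logic Program by solving its top and its bottom separately and merging the results that agree on a *requisite*. We ask how many requisites any exact method of this kind needs, for ground programs of unrestricted size whose top consults $z$ atoms of the bottom through the operator $\mathbf K$. Bottom-up splitting uses $2^z$ requisites, and the top-down method of Costantini and Formisano uses at most $4^z$. We determine the optimum for the semantics S16, that is, K15 followed by knowledge minimization. It is given by a formula in Dedekind numbers and is triply exponential: it equals $7$ for $z=1$ and $1147$ for $z=2$, and exceeds $10^{18}$ for $z=3$. We also prove that, in the worst case, answering one query under S16 requires the two parts to exchange a triply exponential number of *bits*, even with interaction and randomness. Both lower bounds are unconditional and hold for epistemically stratified programs. Doubly exponentially many requisites suffice if the bottom is objective or the top applies $\mathbf K$ only to the bottom.

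## 1 Introduction

Epistemic Logic Programs (ELPs) add to Answer Set Programming (ASP) an operator $\mathbf K$, by which a rule can ask whether a literal holds in all answer sets (Gelfond 1991; see Fandinno et al. 2022 for a survey). Their models, called *world views*, are sets of answer sets. We are concerned with two of the proposed semantics: K15 (Kahl et al. 2015), and S16 (Shen and Eiter 2016), which keeps the K15 world views whose knowledge is minimal.

Splitting (Lifschitz and Turner 1994) was carried over to ELPs by Watson (2000) and by Cabalar et al. (2021). A program is divided into a bottom and a top, and in the latter work the top refers to the bottom only through $\mathbf K$. Under the *Epistemic Splitting Property*, world views can then be computed bottom-up. Cabalar et al. show that K15 and S16 lack this property.

To cover such semantics, Costantini and Formisano (2024) proposed to work top-down. The top is solved in advance, and each of its world views receives a *requisite set* that says what it needs from a bottom. They state that the resulting candidates are the K15 world views, and infer that S16 also admits top-down splitting. They further suggest that the method may be efficient when few literals connect the two parts.

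In this paper we determine how far this idea can be taken. We allow requisites to be arbitrary objects and each part to be processed in an arbitrary way. For finite ground programs whose top consults $z$ atoms of the bottom, we prove the following, where

$$C_z=\binom{2^z-1}{2^{z-1}}=\Theta\big(2^{2^z-z/2}\big).$$

1. The least number of requisites with which the S16 world views can be obtained exactly is given by an explicit formula, and equals $2^{(1+o(1))C_z}$ (Theorem 7.1). This is one exponential more than for K15, and two more than in the existing methods.
2. Deciding whether some S16 world view satisfies $\mathbf K\,\mathit{goal}$ takes $2^{(1+o(1))C_z}$ bits of communication between the parts in the worst case (Theorem 7.2). For $z=4$, a precomputed summary of the top can need more than $2^{6400}$ bits, whereas $33337$ bits always suffice under K15.
3. Both lower bounds hold for epistemically stratified programs with four levels. The third exponential disappears if the bottom is objective or the top applies $\mathbf K$ only to the bottom (Proposition 7.1).

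The hard programs are necessarily large compared with $z$. In terms of program size, the second result says that a triply logarithmic number of connecting atoms can force an almost linear amount of communication.

Besides the work on splitting, the closest results we know are those of Hecher et al. (2020), who study ELPs of bounded treewidth. Their lower bounds concern running time and rest on complexity assumptions. Ours concern the information crossing one epistemic splitting and need no assumption. Faber et al. (2019) show that knowledge minimization has no effect on strong equivalence, in contrast with its effect here. Our tools from communication complexity, namely fooling sets and set disjointness, are standard (Kushilevitz and Nisan 1997), as is the use of a middle layer of sets to turn inclusion into equality.

Sections 2–4 recall ASP, ELPs and splitting. Section 5 presents an example that motivates the definitions and constructions of Section 6. Section 7 proves the main results, and Section 8 concludes.

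## 2 Answer Set Programming and Answer Set Semantics

All programs are finite and ground. An *objective program* is a set of rules

$$a_1\mid\dots\mid a_g\leftarrow L_1,\dots,L_n$$

where the $a_i$ are atoms and each $L_i$ is an atom, $\top$ or $\bot$, preceded by at most two occurrences of $\mathit{not}$. An empty head is written $\bot$. A set of atoms $I$ is an *answer set* of $\Pi$ if it is a minimal model of the program obtained by replacing each negated literal by its truth value in $I$ (Gelfond and Lifschitz 1988; Lifschitz et al. 1999). We write $AS(\Pi)$ for the set of answer sets, and $[n]$ for $\{1,\dots,n\}$. Logarithms are binary.

We use the Splitting Theorem in the following form (Lifschitz and Turner 1994; see Cabalar et al. 2021, Th. 1 and Cor. 1, for this syntax).

**Theorem 2.1 (Splitting).** Let $B$ and $T$ be objective programs such that all atoms of $B$, and no head atoms of $T$, belong to a set $U$. The answer sets of $B\cup T$ are the sets $I_b\cup I_t$ where $I_b\in AS(B)$ and $I_t$ is an answer set of $T$ with every atom of $U$ replaced by its truth value in $I_b$.

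## 3 Epistemic Logic Programs

In an ELP, bodies may also contain *subjective literals* $\mathbf K\ell$ and $\mathit{not}\,\mathbf K\ell$, where $\ell$ is an atom or a negated atom. Let $Ep(\Pi)$ be the set of those $\ell$ for which $\mathbf K\ell$ occurs in $\Pi$.

For a non-empty set $W$ of interpretations, $W\models\mathbf K\ell$ means that $\ell$ holds in every member of $W$. For a set $L$ of literals, put

$$kn_L(W)=\{\ell\in L : W\models \mathbf K\ell\}.$$

Given a set $\kappa$ of literals, the *reduct* $\Pi^\kappa$ replaces each $\mathbf K\ell$ by $\ell$ if $\ell\in\kappa$, and by $\bot$ otherwise.

**Definition 3.1 (K15 and S16 world views).** A non-empty set $W$ is a *K15 world view* of $\Pi$ if $W=AS(\Pi^\kappa)$ for $\kappa=kn_{Ep(\Pi)}(W)$. We call $\kappa$ the *knowledge* of $W$. An *S16 world view* is a K15 world view whose knowledge is inclusion-minimal among those of all K15 world views of $\Pi$.

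This view of S16 as a selection among K15 world views is the one taken by Cabalar et al. (2021) and by Costantini and Formisano (2024). Presentations differ in how they reduce $\mathit{not}\,\mathbf K\ell$ and treat double negation. This does not affect our lower bounds, whose programs contain no negated subjective literals and no positive cycles.

## 4 Epistemic Logic Programs: Splitting Properties

Fix disjoint infinite sets of atoms $U$ and $V$, and an *interface* $E\subseteq U$ of $z\ge1$ atoms.

**Definition 4.1 (Bottoms and tops).** A *bottom* is an ELP over $U$. A *top* is an ELP $T$ whose heads and objective body literals are over $V$, and such that $Ep(T)$ consists of $E$ and of literals over $V$.

Every such pair $\langle B,T\rangle$ is an epistemic splitting of $B\cup T$ in the sense of Cabalar et al. (2021, Def. 4). Results for the two parts are merged by

$$W_b\sqcup W_t=\{I_b\cup I_t: I_b\in W_b,\ I_t\in W_t\}.$$

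If $W_b$ and $W_t$ are non-empty and are over $U$ and $V$ respectively, both can be recovered from $W_b\sqcup W_t$.

The *Epistemic Splitting Property* (ESP) says that the world views of $B\cup T$ are the sets $W_b\sqcup W_t$ such that $W_b$ is a world view of $B$, and $W_t$ is a world view of $T$ with each $\mathbf Kp$, $p\in E$, replaced by its truth value in $W_b$. It holds for Gelfond's original semantics (Cabalar et al. 2021) and for Founded Autoepistemic Equilibrium Logic (Fandinno 2019).

Costantini and Formisano (2024) attach two sets to each world view $W_t$ of the top. The requisite set $ES$ contains one of $\mathbf Kp$ and $\mathit{not}\,\mathbf Kp$ for each $p\in E$. Its subset $EC$ collects the literals involved in constraints. A *candidate world view* is a set $W_b\sqcup W_t$, where $W_b$ fulfills $ES$ and is a subset of a world view of the bottom, the latter being first simplified according to $EC$. If $EC$ is empty, the entire world view is taken. The *Top-down Epistemic Splitting Property* (TDESP) requires every candidate to be a world view.

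Finally, a program is *epistemically stratified* (Cabalar et al. 2021, Def. 6) if its atoms can be assigned levels so that, in each rule, the atoms outside subjective literals have one common level, higher than the levels of the atoms inside subjective literals.

## 5 Observations

Let $E=\{g,h\}$, and consider the following top and two bottoms:

$$
\begin{array}{ll}
T_0: & \bot\leftarrow \mathbf Kg,\ \mathit{not}\,\mathbf Kh.\qquad \bot\leftarrow \mathbf Kh,\ \mathit{not}\,\mathbf Kg.\\
B_1: & g\mid g'.\qquad h\mid h'.\\
B_2: & g\mid g'.\qquad h\mid h'.\qquad \bot\leftarrow g',h'.
\end{array}
$$

The top has the world view $\{\emptyset\}$ with $ES=EC=\{\mathbf Kg,\mathbf Kh\}$. For either bottom, the only non-empty set of answer sets that fulfills $ES$ is $W=\{\{g,h\}\}$. So $W$ is a candidate in both cases.

With $B_1$, the set $W$ is not a K15 world view. The reduct of the top only forces $g$ and $h$ to be equivalent, so the answer set $\{g',h'\}$ survives. Thus it matters which answer sets *outside* $W$ the top fails to eliminate.

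With $B_2$, the set $W$ is a K15 world view. But $AS(B_2)$ is one too, and its knowledge is empty. Hence $W$ is not an S16 world view. Thus it also matters which *other* world views the two parts can form together.

It follows that TDESP, as formulated, fails for both K15 and S16. One may hope to restore it by putting more information into requisite sets, and we will determine how much is needed. The second example also supplies our basic gadget: a stratified program acting as a switch, whose "on" position has strictly more knowledge than its "off" position.

## 6 Our Proposal

We first define splitting methods in general. We then give an exact method for S16, and finally construct the programs that will show it to be optimal.

### 6.1 Preliminaries and Key Definitions

**Definition 6.1 (Splitting scheme).** A *scheme* for $E$ consists of a finite set $R$ of *requisites* and two maps $\beta$ and $\tau$. For each bottom $B$, top $T$ and $r\in R$, the values $\beta(B,r)$ and $\tau(T,r)$ are collections of non-empty sets of interpretations, over $U$ and $V$ respectively. The *output* on $\langle B,T\rangle$ is

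$$\{W_b\sqcup W_t : r\in R,\ W_b\in\beta(B,r),\ W_t\in\tau(T,r)\}.$$

The scheme is *sound* for a semantics $\mathcal S$ if its output always consists of $\mathcal S$-world views of $B\cup T$. It is *exact* if its output is always the set of all of them. We write $\rho_{\mathcal S}(z)$ for the least $|R|$ in an exact scheme.

The maps need not be computable, and their values need not be related to the world views of the separate parts. A semantics with ESP has $\rho_{\mathcal S}(z)\le 2^z$, with $kn_E(W_b)$ as the requisite. Candidate world views are the output of a scheme with at most $4^z$ requisites, namely the pairs $(ES,EC)$.

**Definition 6.2 (Types).** A *type* is a pair $(\Phi,\mathcal X)$, where $\Phi\subseteq E$ is its *support* and $\mathcal X$ is a family of proper subsets of $\Phi$. The set $\Omega$ of types is ordered by

$$(\Phi,\mathcal X)\le(\Phi',\mathcal X')\quad\text{iff}\quad \Phi=\Phi'\text{ and }\mathcal X\subseteq\mathcal X'.$$

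We write $\Omega[\Phi]$ for the set of types whose support is contained in $\Phi$.

The types with a given support of size $k$ form a copy of the Boolean lattice $2^{[2^k-1]}$. Types with different supports are incomparable.

**Definition 6.3 (Bottom states and offers).** Let $\kappa\subseteq Ep(B)\cup E$ and $\Phi=\kappa\cap E$. Put

$$
\begin{aligned}
W_B(\kappa)&=\{I\in AS(B^\kappa):\Phi\subseteq I\},\\
\mathit{off}(\kappa)&=\big(\Phi,\ \{Y\subsetneq\Phi:\text{no }I\in AS(B^\kappa)\text{ has }I\cap\Phi=Y\}\big).
\end{aligned}
$$

We call $\kappa$ a *state* of $B$, with *offer* $\mathit{off}(\kappa)$, if $W_B(\kappa)\neq\emptyset$ and $kn_{Ep(B)\cup E}(W_B(\kappa))=\kappa$.

**Definition 6.4 (Top states and demands).** Let $\psi\subseteq Ep(T)$ and $\Phi=\psi\cap E$. For $Y\subseteq\Phi$, obtain $T^\psi[Y]$ from $T^\psi$ by replacing the atoms of $Y$ by $\top$ and those of $\Phi\setminus Y$ by $\bot$. Put

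$$
\begin{aligned}
W_T(\psi)&=AS(T^\psi[\Phi]),\\
\mathit{dem}(\psi)&=\big(\Phi,\ \{Y\subsetneq\Phi: AS(T^\psi[Y])\ne\emptyset\}\big).
\end{aligned}
$$

We call $\psi$ a *state* of $T$, with *demand* $\mathit{dem}(\psi)$, if $W_T(\psi)\ne\emptyset$ and $kn_{Ep(T)\setminus E}(W_T(\psi))=\psi\setminus E$.

A demand lists the violations of $\Phi$ that the top cannot eliminate, and an offer lists those that the bottom does not produce. States $\kappa$ and $\psi$ *match* if $\mathit{dem}(\psi)\le\mathit{off}(\kappa)$. A matching pair is *minimal* if no other matching pair $(\kappa',\psi')$ has $\kappa'\subseteq\kappa$ and $\psi'\subseteq\psi$.

In Section 5, the state $\{g,h\}$ of $T_0$ demands $(E,\{\emptyset\})$. The state $\{g,h\}$ of $B_2$ offers this type, while that of $B_1$ offers only $(E,\emptyset)$.

**Proposition 6.1.** The map $(\kappa,\psi)\mapsto W_B(\kappa)\sqcup W_T(\psi)$ is a bijection from the matching pairs onto the K15 world views of $B\cup T$. The S16 world views are the images of the minimal matching pairs.

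*Proof.* The sets $Ep(B)\cup E$ and $Ep(T)$ have union $Ep(B\cup T)$ and intersection $E$. So $(\kappa,\psi)\mapsto\kappa\cup\psi$ is an order isomorphism from the pairs of their subsets that agree on $E$ onto the subsets of $Ep(B\cup T)$.

Fix such a pair, and let $\Phi=\kappa\cap E=\psi\cap E$. The reduct of $B\cup T$ with respect to $\kappa\cup\psi$ is $B^\kappa\cup T^\psi$. By Theorem 2.1, its set of answer sets is

$$A=\{I_b\cup I_t: I_b\in AS(B^\kappa),\ I_t\in AS(T^\psi[I_b\cap\Phi])\}.$$

The members of $A$ that contain $\Phi$ form $W_B(\kappa)\sqcup W_T(\psi)$. There are no other members exactly when $\mathit{dem}(\psi)\le\mathit{off}(\kappa)$.

Hence $A$ is non-empty with knowledge $\kappa\cup\psi$ iff this inequality holds, both factors are non-empty, and their known literals are $\kappa$ and $\psi\setminus E$ respectively. This says that $\kappa$ and $\psi$ are matching states. Both claims follow, since a K15 world view is determined by its knowledge. ∎

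### 6.2 An Exact Scheme for S16

To certify minimality, a requisite must keep the smaller states of the two parts from matching. A *down-set* is a downward closed subset of an ordered set, and $[d,o]$ denotes $\{\omega:d\le\omega\le o\}$.

**Definition 6.5 (Cut).** A *cut* with support $\Phi$ is a triple $(Q,d,o)$, where $d\le o$ are types with support $\Phi$, and $Q$ is a down-set of $\Omega[\Phi]$ such that

$$\{\omega\in Q:\omega\ge d\}=[d,o].$$

- A bottom state $\kappa$ *fits* the cut if $\mathit{off}(\kappa)=o$ and every state $\kappa'\subsetneq\kappa$ has its offer in $Q\setminus[d,o]$.
- A top state $\psi$ *fits* the cut if $\mathit{dem}(\psi)=d$ and no state $\psi'\subsetneq\psi$ has its demand in $Q$.

Note that $Q$ and $d$ determine $o$. Also, whether a state fits a cut depends only on its own part of the program.

**Theorem 6.1 (Splitting under S16).** States $\kappa$ of $B$ and $\psi$ of $T$ form a minimal matching pair iff they fit a common cut. Consequently, the cuts are the requisites of an exact scheme for S16.

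*Proof. If part.* Let both states fit $(Q,d,o)$. They match because $d\le o$. Let $\kappa'\subseteq\kappa$ and $\psi'\subseteq\psi$ be matching states. Then $\mathit{off}(\kappa')\in Q$, so $\mathit{dem}(\psi')\in Q$ as $Q$ is a down-set. This forces $\psi'=\psi$. Now $\mathit{off}(\kappa')\ge d$, so $\mathit{off}(\kappa')\in[d,o]$, which forces $\kappa'=\kappa$.

*Only if part.* Let the pair be minimal. Put $d=\mathit{dem}(\psi)$ and $o=\mathit{off}(\kappa)$, with common support $\Phi$, and let

$$Q=\{\omega:\omega\le\mathit{off}(\kappa')\text{ for some state }\kappa'\subseteq\kappa\}.$$

This is a down-set of $\Omega[\Phi]$ containing $[d,o]$. By minimality, no state $\kappa'\subsetneq\kappa$ has $\mathit{off}(\kappa')\ge d$. So every $\omega\in Q$ with $\omega\ge d$ satisfies $\omega\le o$. Hence $(Q,d,o)$ is a cut, and $\kappa$ fits it. A state $\psi'\subsetneq\psi$ with demand in $Q$ would match some state $\kappa'\subseteq\kappa$, against minimality. So $\psi$ fits the cut too.

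For the scheme, let $\beta(B,\sigma)$ and $\tau(T,\sigma)$ consist of the sets $W_B(\kappa)$ and $W_T(\psi)$ for the states that fit the cut $\sigma$, and apply Proposition 6.1. ∎

Proposition 6.1 and Theorem 6.1 remain valid, with the same proofs, if $E$ also contains negated atoms. One reads $I\cap\Phi$ as the set of literals of $\Phi$ true in $I$, and $\Phi\subseteq I$ as saying that all of them are true.

### 6.3 Programs with Prescribed States

Call a pair $\langle B,T\rangle$ *simple* if $B\cup T$ is epistemically stratified with four levels, and $\mathbf K$ occurs only in rules $a\leftarrow\mathbf Kb$ with $a$ and $b$ atoms. We show that simple pairs can have any prescribed offers and demands.

**Proposition 6.2 (Realization).** Let $k\ge1$ and $\mathcal J\subseteq2^{[k]}$, and let a type $\omega_J=(\Phi_J,\mathcal X_J)$ be given for each $J\in\mathcal J$. There is a bottom, and also a top, with private atoms $g_j,h_j$ ($j\in[k]$), such that:

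1. its states are exactly the sets $s_J=\{g_j,h_j:j\in J\}\cup\Phi_J$ for $J\in\mathcal J$;
2. the offer, respectively the demand, of $s_J$ is $\omega_J$;
3. its size is $O\big((1+2^z|\mathcal J|)(k+z)\big)$.

Any bottom and top obtained in this way, possibly from different data, form a simple pair.

*Proof.* All atoms outside $E$ are fresh, and are taken from $U$ for the bottom and from $V$ for the top. For an indexed family of atoms $a_i$, let $[a=S]$ be the body consisting of $a_i$ for $i\in S$ and $\mathit{not}\,a_i$ for the other indices. Similarly, $[E=X]$ consists of $p$ for $p\in X$ and $\mathit{not}\,p$ for $p\in E\setminus X$.

Both programs contain the following rules, for $j\in[k]$, $p\in E$ and $J\in\mathcal J$:

$$
\begin{array}{ll}
g_j\mid g'_j.\qquad h_j\mid h'_j.\qquad \bot\leftarrow g'_j,h'_j. & (r1)\\
c_j\leftarrow\mathbf Kg_j.\qquad c'_j\leftarrow\mathbf Kh_j.\qquad \bot\leftarrow c_j,\mathit{not}\,c'_j.\qquad \bot\leftarrow c'_j,\mathit{not}\,c_j. & (r2)\\
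e_j\leftarrow\mathbf Kg_j.\qquad q_p\leftarrow\mathbf Kp. & (r3)\\
\mathit{ok}\leftarrow[e=J],[q=\Phi_J].\qquad x\leftarrow\mathit{not}\ \mathit{ok}. & (r4)\\
y\leftarrow\mathbf Kx.\qquad \bot\leftarrow y. & (r5)
\end{array}
$$

The bottom also contains $p\mid p'$ for each $p\in E$, and the constraints

$$\bot\leftarrow[c=J],[E=X]\qquad\text{for }J\in\mathcal J\text{ and }X\subseteq E\text{ with }X\not\subseteq\Phi_J\text{ or }X\in\mathcal X_J.$$

The top also contains the constraints

$$\bot\leftarrow[e=J],[q=Y]\qquad\text{for }J\in\mathcal J\text{ and }Y\subsetneq\Phi_J\text{ with }Y\notin\mathcal X_J.$$

Assign level 0 to the atoms of (r1), level 1 to $c_j,c'_j,p,p'$, level 2 to $e_j,q_p,\mathit{ok},x$, and level 3 to $y$. This shows that the pairs are simple. The size bound follows by counting rules. In both programs, the atoms under $\mathbf K$ are the $g_j$, the $h_j$, the atoms of $E$, and $x$. Below, $W(s)$ stands for $W_B(s)$ or $W_T(s)$.

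*Every state is some $s_J$.* Let $s$ be a state. In each member of $W(s)$, the head of a rule $a\leftarrow\mathbf Kb$ is true iff $b\in s$. Indeed, this is the only rule for $a$, and its reduced body is true in that member iff $b\in s$.

By (r2), therefore, $g_j\in s$ iff $h_j\in s$. Let $J$ be the set of indices for which both belong to $s$. By (r5), $x\notin s$. As $s$ is a state, some member of $W(s)$ omits $x$, and so contains $\mathit{ok}$. That member satisfies $[e=J]$ and $[q=s\cap E]$. By (r4), $J\in\mathcal J$ and $s\cap E=\Phi_J$. Thus $s=s_J$.

*Every $s_J$ is a state with the required type.* Consider the reduct with respect to $s_J$. For each $j$, the rules (r1) allow the choices $\{g_j,h_j\}$, $\{g_j,h'_j\}$ and $\{g'_j,h_j\}$.

- If $j\notin J$, then $c_j,c'_j,e_j$ are false, and (r2) allows all three choices.
- If $j\in J$, then (r2) allows only the first choice, and $c_j,e_j$ are true.

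So $[c=J]$ and $[e=J]$ hold under all the allowed choices. The atom $y$ is false because $x\notin s_J$.

In the bottom, the allowed choices combine freely with exactly those truth sets $X\subseteq E$ for which $X\subseteq\Phi_J$ and $X\notin\mathcal X_J$. The remaining atoms are then determined. Hence the offer is $\omega_J$.

In the top, all the allowed choices extend to answer sets of $T^{s_J}[Y]$ if $Y\in\mathcal X_J\cup\{\Phi_J\}$, and none does otherwise. Hence the demand is $\omega_J$.

The members of $W(s_J)$ are the answer sets obtained for $X=\Phi_J$, respectively $Y=\Phi_J$. There is one for each combination of allowed choices, and each contains $\mathit{ok}$ and omits $x$. So $g_j$ and $h_j$ are known exactly for $j\in J$, and $x$ is not known. In the bottom, the known atoms of $E$ are those of $\Phi_J$. Thus $s_J$ is a state. ∎

In these programs $W(s_J)$ determines $J$, so distinct states have distinct sets $W(s)$.

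A *star* is the special case $k=n+1$ and $\mathcal J=\{\{1\},\dots,\{n\},[n+1]\}$, with $n\ge0$, in which every support is contained in $\Phi_{[n+1]}$. It has a greatest state, its *root*, and $n$ strictly smaller states, its *leaves*.

## 7 Main Results

Let $M(m)$ be the Dedekind number, that is, the number of down-sets of $2^{[m]}$. Kleitman (1969) proved that

$$\log M(m)=(1+o(1))\binom m{\lfloor m/2\rfloor}$$

(see Jenssen et al. 2024 for later refinements). Let $H(m)$ be the number of pairs $(Q,d)$ such that $Q$ is a down-set of $2^{[m]}$ and $d$ is a subset of exactly one maximal member of $Q$. Taking $d$ itself maximal shows that $H(m)\ge M(m)-1$.

**Theorem 7.1 (Optimal number of requisites).** For every $z\ge1$,

$$\rho_{\mathrm{S16}}(z)=\sum_{k=0}^{z}\binom zk\,H(2^k-1)\prod_{j=0}^{k-1}M(2^j-1)^{\binom kj}.$$

No scheme with fewer requisites is exact even on the simple pairs alone. Moreover, $\log\rho_{\mathrm{S16}}(z)=(1+o(1))\,C_z$ as $z\to\infty$.

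*Proof.* We show that $\rho_{\mathrm{S16}}(z)$ is the number of cuts, and then count them. The upper bound is Theorem 6.1.

*Lower bound.* For each cut $\sigma=(Q,d,o)$ with support $\Phi$, Proposition 6.2 provides two stars.

- The bottom $B_\sigma$ has a root $\kappa_\sigma$ with offer $o$, and one leaf with offer $\omega$ for each $\omega\in Q\setminus[d,o]$.
- The top $T_\sigma$ has a root $\psi_\sigma$ with demand $d$, and one leaf with demand $\omega$ for each $\omega\in\Omega[\Phi]\setminus Q$.

Write $W^b_\sigma=W_{B_\sigma}(\kappa_\sigma)$ and $W^t_\sigma=W_{T_\sigma}(\psi_\sigma)$. Both roots fit $\sigma$, so $W^b_\sigma\sqcup W^t_\sigma$ is an S16 world view of $B_\sigma\cup T_\sigma$.

Consider a scheme that is exact on simple pairs. Since a product determines its factors, there is a requisite $r_\sigma$ with

$$W^b_\sigma\in\beta(B_\sigma,r_\sigma)\quad\text{and}\quad W^t_\sigma\in\tau(T_\sigma,r_\sigma).$$

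We claim that $\sigma\mapsto r_\sigma$ is injective. Suppose that $r_\sigma=r_{\sigma'}$, where $\sigma'=(Q',d',o')$. Then the scheme outputs $W^b_\sigma\sqcup W^t_{\sigma'}$ on the simple pair $\langle B_\sigma,T_{\sigma'}\rangle$, so this set is an S16 world view. In these programs the factors determine the states. By Proposition 6.1, $(\kappa_\sigma,\psi_{\sigma'})$ is therefore a minimal matching pair, and by symmetry so is $(\kappa_{\sigma'},\psi_\sigma)$. In particular, the two cuts have the same support.

Suppose that $\omega\in Q\setminus Q'$. Then $T_{\sigma'}$ has a leaf with demand $\omega$. This leaf matches the root of $B_\sigma$ if $\omega\in[d,o]$, and a leaf of $B_\sigma$ otherwise. Either case contradicts the minimality of $(\kappa_\sigma,\psi_{\sigma'})$. So $Q\subseteq Q'$, and by symmetry $Q=Q'$.

Now $d'\in Q$. If $d'\notin[d,o]$, then $B_\sigma$ has a leaf with offer $d'$. That leaf matches $\psi_{\sigma'}$, again contradicting minimality. So $d\le d'$, and by symmetry $d=d'$. Since $Q$ and $d$ determine $o$, we obtain $\sigma=\sigma'$.

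*Counting.* Fix a support $\Phi$ of size $k$. The order $\Omega[\Phi]$ is a disjoint union of Boolean lattices, one for each $\Psi\subseteq\Phi$, and a cut is chosen independently in each. For $\Psi\subsetneq\Phi$ of size $j$, any of the $M(2^j-1)$ down-sets is allowed. For $\Psi=\Phi$, we choose a down-set and a member $d$ such that the members above $d$ have a greatest element. Equivalently, $d$ lies below exactly one maximal member, which gives $H(2^k-1)$ choices. Summing over $\Phi$ yields the formula.

*Asymptotics.* Let $m=2^z-1$. The term $k=z$ is at least $M(m)-1$. Conversely, a cut is determined by a type and a down-set of $\Omega$. There are at most $2^{z+m}$ types, and at most $2^{z+m/2}$ of them have a support other than $E$. Therefore

$$\log\big(M(m)-1\big)\ \le\ \log\rho_{\mathrm{S16}}(z)\ \le\ \log M(m)+2^{z+m/2}+z+m.$$

Since $C_z=\binom m{\lfloor m/2\rfloor}\ge2^m/(m+1)$, Kleitman's theorem completes the proof. ∎

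The argument also applies to schemes that are only sound, which is all that the definition of TDESP asks. A sound scheme with requisite set $R$ finds the world view $W^b_\sigma\sqcup W^t_\sigma$ of $B_\sigma\cup T_\sigma$ for at most $|R|$ of the cuts $\sigma$.

Without minimization, the same argument gives the value for K15.

**Corollary 7.1.** $\rho_{\mathrm{K15}}(z)=|\Omega|=\sum_{k=0}^z\binom zk2^{2^k-1}$.

*Proof.* Let $\beta(B,\omega)$ contain $W_B(\kappa)$ for the states with offer $\omega$, and let $\tau(T,\omega)$ contain $W_T(\psi)$ for the states with demand at most $\omega$. This scheme is exact by Proposition 6.1.

Conversely, for each $\omega$ take a bottom and a top that each have a single state, of type $\omega$. An exact scheme produces their world view through some requisite. If $\omega$ and $\omega'$ share that requisite, both crossed pairs of states match. Then $\omega\le\omega'\le\omega$, so $\omega=\omega'$. ∎

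The first values are as follows.

| Number of requisites | $z=1$ | $z=2$ | $z=3$ |
|---|---|---|---|
| Sufficient under ESP | 2 | 4 | 8 |
| Pairs $(ES,EC)$, at most | 4 | 16 | 64 |
| Optimum for K15 | 3 | 13 | 159 |
| Optimum for S16 | 7 | 1147 | $>10^{18}$ |

To check the last row, note that $M(0)=2$, $M(1)=3$, $M(3)=20$, $H(0)=1$ and $H(1)=3$. For $H(3)$, group the down-sets by their maximal members. A single set contributes $27$ in total, two singletons $6$, three singletons $3$, two pairs $12$, three pairs $3$, and a pair with a singleton $12$. So $H(3)=63$. Finally, $\rho_{\mathrm{S16}}(3)=3421+432000\,H(7)$, and $M(7)=2414682040998$ (Church 1965).

One might still hope that a single query is cheaper than a description of all world views, or that it helps to let the two parts interact. We now show that a triple exponential remains.

Fix an atom $\mathit{goal}\in V$. In the *query problem*, one party holds a top $T$ and another holds a bottom $B$, both with unlimited computing power. They exchange bits until the holder of $B$ can tell whether some world view of $B\cup T$ satisfies $\mathbf K\,\mathit{goal}$. Precomputing a summary of the top, to be used with any bottom, is the special case of a single message.

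An exact scheme gives a summary of $|R|$ bits. Bit $r$ records whether some member of $\tau(T,r)$ satisfies $\mathbf K\,\mathit{goal}$. The answer is positive iff $\beta(B,r)\neq\emptyset$ for some $r$ whose bit is set.

For the lower bound we use the complexity of set disjointness. Deciding whether two separately held subsets of $[N]$ intersect requires at least $N$ bits deterministically (see Kushilevitz and Nisan 1997). With randomness and error probability at most $1/3$, it requires at least $cN$ bits, for an absolute constant $c>0$ (Kalyanasundaram and Schnitger 1992; Razborov 1992).

**Theorem 7.2 (Cost of one query).** Let $1\le n<C_z$ and $N=\binom n{\lfloor n/2\rfloor}$. Under S16, the query problem requires at least $N$ bits deterministically, and at least $cN$ bits with error probability at most $1/3$. This holds already for simple pairs of size $O(Nn2^z(n+z))$.

For programs of unrestricted size, both the deterministic and the randomized communication complexity are $2^{(1+o(1))C_z}$.

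*Proof.* A middle layer of the types with support $E$ has $C_z$ elements. Choose pairwise incomparable types $\omega_0,\dots,\omega_n$ from it. Let $A_1,\dots,A_N$ be the subsets of $[n]$ of size $\lfloor n/2\rfloor$.

Given $P,P'\subseteq[N]$, we apply Proposition 6.2 with $k=2n+1$, using the index sets

$$J_a=A_a\cup\{n+1,\dots,2n+1\},\qquad J_{a,i}=A_a\cup\{n+i\}\qquad(a\in[N],\ i\in[n]).$$

- For each $a\in P$, the bottom $B_P$ has a root indexed by $J_a$ with offer $\omega_0$. It also has leaves indexed by $J_{a,i}$ with offers $\omega_i$, for $i\in A_a$.
- For each $b\in P'$, the top $T_{P'}$ has a root indexed by $J_b$ with demand $\omega_0$. It also has leaves indexed by $J_{b,i}$ with demands $\omega_i$, for $i\in[n]\setminus A_b$.

Since the sets $A_a$ are pairwise incomparable, the states strictly below a root are exactly its own leaves. Add to the top the rule $\mathit{goal}\leftarrow e_{2n+1}$. The pair remains simple, the states and demands are unchanged, and $\mathit{goal}$ is known exactly at the roots of the top.

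As the types $\omega_i$ are pairwise incomparable, two states match iff they carry the same type. In particular, roots match exactly the roots of the other part. The roots for $a$ and $b$ form a minimal pair iff none of their leaves match, that is, iff

$$A_a\cap([n]\setminus A_b)=\emptyset.$$

Since $|A_a|=|A_b|$, this holds iff $a=b$. By Proposition 6.1, the query on $\langle B_P,T_{P'}\rangle$ has a positive answer iff $P\cap P'\ne\emptyset$. The two lower bounds follow. Each part has at most $N(n+1)$ states, which gives the size bound.

For the last claim, take $n=C_z-1$, so that $N\ge2^{C_z-1}/C_z$. The matching upper bound is the summary of $\rho_{\mathrm{S16}}(z)$ bits, estimated in Theorem 7.1. ∎

For $z=3$, some tops thus need summaries of at least $\binom{34}{17}>2\cdot10^9$ bits. For $z=4$ we have $C_4=6435$, and the bound exceeds $2^{6400}$. Under K15, Corollary 7.1 gives summaries of $159$ and $33337$ bits respectively.

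**Corollary 7.2.** For infinitely many $N$, the S16 query problem requires at least $cN$ bits of randomized communication on simple pairs of size $O(N\log^2N\log\log N)$ whose interface has at most $\log\log\log N+O(1)$ atoms.

*Proof.* Given a large $n$, choose the least $z$ with $C_z>n$. From $n\ge C_{z-1}\ge2^{2^{z-1}-z}$ we get $2^z=O(\log n)$. Now apply Theorem 7.2, noting that $n=\Theta(\log N)$. ∎

The hard programs use $\mathbf K$ internally in both parts. Our last result shows that this is necessary for the third exponential.

**Proposition 7.1.** There is a scheme with $|\Omega|$ requisites that is exact for S16 on all pairs with an objective bottom. There is another that is exact for S16 on all pairs with $Ep(T)=E$.

*Proof.* Whether $(\kappa,\psi)$ is a minimal matching pair depends on the bottom only through the offer of $\kappa$ and the set of offers of strictly smaller states. If the first determines the second, then $\mathit{off}(\kappa)$ can serve as the requisite, and $\tau$ can perform the whole test. The same holds for demands, with the two parts exchanged.

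Let $B$ be objective, so that its states are subsets of $E$. The offer $(\Phi,\mathcal X)$ of a state $\Phi$ determines the family

$$F=\{I\cap\Phi:I\in AS(B)\}=2^\Phi\setminus\mathcal X.$$

Since $\Phi$ is a state, each atom of $E\setminus\Phi$ is false in some answer set containing $\Phi$. So a set $\Psi\subseteq\Phi$ is a state iff it is the intersection of the members of $F$ that contain it. Its offer is determined by $\{X\cap\Psi:X\in F\}$.

Now let $Ep(T)=E$. Then $T^\Phi[Y]=T^Y[Y]$ whenever $Y\subseteq\Phi$. If the state $\Phi$ has demand $(\Phi,\mathcal X)$, the states strictly below it are therefore the members $\Psi$ of $\mathcal X$. Their demands are $(\Psi,\{Y\in\mathcal X:Y\subsetneq\Psi\})$. ∎

## 8 Conclusions

The S16 world views of a split program can be computed exactly from separate analyses of its top and its bottom, and cuts do this with the least possible number of requisites. That number is triply exponential in the size of the interface. One exponential counts the truth assignments to the connecting literals. The second arises because the top can eliminate answer sets of the bottom, and the third from knowledge minimization.

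A small interface is therefore not enough to make a precomputed top small, even for epistemically stratified programs. Proposition 7.1 gives a better bound in the common situation where the bottom is an objective problem instance.

We have not determined the optimum for the two restricted classes of Proposition 7.1, nor whether the exact value in Theorem 7.1 is attained with fewer than four levels. It also remains open how $\rho_{\mathcal S}$ behaves for semantics that lack ESP and are not defined by a reduct.
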